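# Learning Every Initial-Visit Emitting Random Walk in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A random walk wanders over $n$ words and says each word aloud the first time it gets there. This process, INVITE, models how people list the members of a category, and its transition matrix is read as a map of semantic memory. Its likelihood is nonconvex, and its consistency theorem concerns a global maximizer that no efficient method is known to find. We give a polynomial-time algorithm that learns every INVITE model. From $\widetilde O(M^9n^2/\epsilon^2)$ lists of at most $M$ words, it returns an initial distribution and a transition matrix whose lists are within $\epsilon$ of the true ones in total variation. Nothing is assumed about the chain or about where it starts. The dependence on $n$ and $\epsilon$ is optimal up to logarithms, even among estimators with unlimited computation. The guarantee degrades gradually when the data do not follow the model.

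## 1 Learning Memory Search from Fluency Lists

A person asked to name animals produces runs of related words, such as "dog", "wolf", "fox". Abbott et al. [1] explained such lists by a random walk through memory in which repeated visits are silent. Jun et al. [11] named this process INVITE and asked whether the walk can be learned from the lists alone. If it can, one can study the semantic memory of a population, such as a patient group, for which no text corpus exists.

Jun et al. showed how to evaluate the likelihood in polynomial time. They also proved that its global maximizer is consistent when the lists are complete, the chain is strongly connected, and every word can start a list. They left the convergence rate open. They further showed that their objective has distinct local optima, so the theorem does not cover the gradient method used to fit the model.

Three features make the learning problem difficult. First, most words rarely start a list, so their transitions are seen only mixed with hidden detours. Second, lists are short: the data of [11] have hundreds of words and about twenty per list. Third, arbitrarily small transition probabilities can decide what is said next. A walk may pass between "dog" and "wolf" a million times, and the next word then depends on transitions of probability one in a million. An entrywise accurate transition matrix can therefore generate the wrong lists.

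We show that none of these features prevents efficient learning. Given $m$ lists from any INVITE model, our algorithm runs in polynomial time and returns an INVITE model with expected total variation error

$$O\!\left(M^{9/2}\log(nm)\,\frac{n}{\sqrt m}\right).$$

The bound involves no mixing time, hitting time or smallest probability, and no estimator can improve the factor $n/\sqrt m$. The algorithm first learns to forecast the next word, with error bars, without estimating any transition probability. It then uses the nested structure of a list to turn the forecasts into linear constraints on the stationary flow of the walk.

Section 2 presents the estimator and its guarantee, and Section 3 compares it with other estimators. Complete proofs are in the supplementary material.

## 2 The Estimator

Fix $2\le M\le n$. Distributions on the states $[n]$ are row vectors, $e_v$ is the point mass at $v$, and $\|\cdot\|$ is the $\ell_1$ norm. Row $v$ of a matrix $G$ is $G_v$. All implicit constants are absolute.

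A *list* $\mathbf a$ is a sequence of distinct states with length $1\le|\mathbf a|\le M$. Write $U_k=[n]\setminus\{a_{1:k}\}$ for the states still unsaid after $k$ words.

Call a transition matrix $P$ *positive* if its diagonal is zero and all its other entries are positive. For nonempty $U\subseteq[n]$, the *exit table* $H_P^U$ is the $n\times n$ matrix whose row $v$ is the law of the first state of $U$ visited from $v$. Time zero counts, so this row is $e_v$ when $v\in U$. Put $H_P^\emptyset=0$. We omit $P$ when it is clear. The strong Markov property gives

$$H^UH^B=H^B\qquad\text{for }B\subseteq U. \tag{1}$$

Under INVITE, the word after $a_{1:k}$ has law $e_{a_k}H^{U_k}$.

The data are $m$ independent lists from an arbitrary distribution $Q$. We describe $Q$ by the law of the first word, the probability of stopping after each prefix, and the law $q(a_{1:k})$ of the next word given that the list continues. On prefixes that never occur, fix any stopping probabilities that end all lists by length $M$.

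For $\theta=(\pi,P)$ with $P$ positive, let $Q_\theta$ be the law of INVITE lists under this same stopping rule. Then $\log Q_\theta(\mathbf a)$ is the prefix log likelihood of [11], up to a term free of $\theta$. The algorithm does not need to know the stopping rule. Define

$$\mathrm{OPT}=\inf_\theta \mathrm{KL}(Q\,\|\,Q_\theta).$$

We say that $Q$ *follows the model* if its lists come from INVITE with any initial distribution and any transition matrix, possibly reducible. A list ends when it cannot be extended, or earlier by a possibly randomized rule that depends only on the words so far. Keeping the first $M$ words is one such rule.

In this case $\mathrm{OPT}=0$. To see this, mix the true matrix with weight $\gamma$ of the uniform matrix and remove self-transitions, which do not affect lists. If a possible prefix can be extended, it contains no closed class. Its next-word law is then continuous as $\gamma\to0$, by the fundamental matrix formula [11, Corollary 1].

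### 2.1 Forecasting the next word

Suppose the current word is $i$, the unsaid set is $U$, and the next word has law $h=e_iH^U$. For a forecast $p$ and any $B\subseteq U$, equation (1) gives

$$(p-h)H^B=(p-e_i)H^B. \tag{2}$$

The right side involves one unknown matrix, which is shared by all prefixes that avoid $B$. Multiplying by $H^B$ could hide the error $p-h$ through cancellation. Theorem 1 limits this cancellation for a random $B$, whatever the chain and however many states it has.

**Theorem 1.** *Let $P$ be positive, and let $\nu$ be supported on $U$ with entries summing to zero. If $B$ keeps each element of $U$ independently with probability $\rho$, then $\mathbb E\|\nu H_P^B\|\ge\rho^2\|\nu\|$.*

Accordingly, we draw $K=\lceil C_0M^4(n\log M+\log m)\rceil$ independent sets $B_1,\dots,B_K\subseteq[n]$, where $C_0$ is a large constant. Each set contains each state independently with probability $1/M$.

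We read the lists one after another. Each consecutive pair of words is a *round* $t$, with current word $i_t$, unsaid set $U_t$ and next word $j_t$. There are at most $T=mM$ rounds. Index $l$ is *active* in round $t$, written $l\sim t$, if $B_l\subseteq U_t$. Starting from $Z_l=16I$ for all $l$, each round has three steps.

1. **Forecast.** Find a distribution $p^*$ on $U_t$ minimizing
$$\sum_{l\sim t}(p-e_{i_t})Z_l^{-1}(p-e_{i_t})^\top .$$
Round it to a distribution $p_t$ on $U_t$ whose entries are multiples of $1/(nT)$, with $\|p_t-p^*\|\le1/T$.
2. **Update.** To each active $Z_l$, add
$$(e_{i_t}-e_{j_t})^\top(e_{i_t}-e_{j_t})-(p_t-e_{j_t})^\top(p_t-e_{j_t}).$$
3. **Repair.** While some $(Z_l^{-1})_{vv}$ exceeds $1/16$, add $16$ to $(Z_l)_{vv}$.

Let $\beta_l$ be $16n$ plus the total amount added to $Z_l$ in repairs.

**Theorem 2.** *On any data, the matrices $Z_l$ remain positive definite and $\frac1K\sum_l\beta_l\le16n\log_2(68T)$. For every $l$ and every column vector $f\in[-1,1]^n$,*

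$$\sum_{t:\,l\sim t}\big(p_tf-f(j_t)\big)^2\le\sum_{t:\,l\sim t}\big(f(i_t)-f(j_t)\big)^2+\beta_l. \tag{3}$$

For example, take $f=H^{B_l}\sigma$ for a sign vector $\sigma$. Under the model, $f(i_t)$ is the best possible prediction of $f(j_t)$ in active rounds, so (3) forces $p_tf$ to be close to it. This leads to computable error bars. After the last round, set

$$u_t=p_t-e_{i_t},\qquad V_l=I+\sum_{t:\,l\sim t}u_t^\top u_t,\qquad \omega_t=\Big(\frac1K\sum_{l\sim t}\beta_l\,u_tV_l^{-1}u_t^\top\Big)^{1/2}.$$

Since $\sum_{t:\,l\sim t}u_tV_l^{-1}u_t^\top=\operatorname{tr}(I-V_l^{-1})\le n$, we have

$$\sum_t\omega_t^2\le16n^2\log_2(68T). \tag{4}$$

### 2.2 From forecasts to a transition matrix

A forecast estimates only one row of an exit table. In a list, however, every word already said was once the current word, and this supplies the other rows.

Call an $n\times n$ matrix $G$ a *table for $U$* if $G_v=e_v$ for $v\in U$, and put $d(G,G')=\max_v\|G_v-G'_v\|$. Consider one list, with its forecasts numbered $p_1,p_2,\dots$. For each $k<|\mathbf a|$, define a table for $U_k$ by

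$$G_{a_r}=p_rG,\qquad r=k,k-1,\dots,1. \tag{5}$$

Since $p_r$ is supported on $U_r$, each step uses only rows already defined. Note that $G_{a_k}=p_k$.

For any positive chain, write $H=H^{U_k}$ and $h_r=e_{a_r}H^{U_r}$. By (1), $H_{a_r}=h_rH$, so $G_{a_r}-H_{a_r}=(p_r-h_r)H+p_r(G-H)$. Downward induction on $r$ gives

$$d(G,H^{U_k})\le\sum_{r\le k}\|p_r-h_r\|. \tag{6}$$

We now need one chain that fits all the tables. A *circulation* is a matrix $F$ with zero diagonal and positive other entries, such that $\sum_wF_{vw}=\sum_wF_{wv}$ for every $v$. Let $P_F$ be $F$ with its rows normalized, and put

$$L_F=\operatorname{diag}(F\mathbf 1)-F,\qquad F(S,S')=\sum_{v\in S,\,w\in S'}F_{vw}.$$

Every positive $P$ equals $P_F$ for its stationary flow $F_{vw}=\mu_vP_{vw}$, where $\mu P=\mu$. The scale of $F$ is arbitrary.

Say that $F$ is *$\tau$-compatible* with a table $G$ for $U$ if there are row vectors $Y_{vw}\in\mathbb R^n$ such that

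$$\|Y_{vw}\|\le\tau F_{vw}\ \text{ for all }v,w,\qquad (L_FG)_v=\sum_wY_{wv}-\sum_wY_{vw}\ \text{ for }v\notin U. \tag{7}$$

For fixed $\tau$ and $G$, this is a linear program of polynomial size in $(F,Y)$. Theorem 3 shows that it captures the nonlinear requirement $d(G,H^U_{P_F})\le\tau$, up to a factor of twice the number of words said.

**Theorem 3.** *Let $F$ be a circulation, let $G$ be a table for $U\neq\emptyset$, and put $A=[n]\setminus U$. Each statement below implies the next.*

1. *$d(G,H_{P_F}^U)\le\tau$.*
2. *$F$ is $\tau$-compatible with $G$.*
3. *$\big\|\sum_{v\in S}(L_FG)_v\big\|\le2\tau F(S,S^c)$ for every $S\subseteq A$.*
4. *$d(G,H_{P_F}^U)\le2|A|\tau$.*

### 2.3 Convergence rate of the estimator

The estimator $\widehat\theta=(\widehat\pi,\widehat P)$ is computed as follows.

1. Run the forecaster, and build the tables (5) for every list.
2. For each list $s$, choose a rational $\tau_s$ that exceeds $\sum_{t\in s}\omega_t$ by between $1/m$ and $2/m$. The sum is over the rounds of that list.
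3. Let $R=(8n^4m)^{n^2}$. For $\lambda=1,2,4,\dots$, seek a circulation with off-diagonal entries in $[1,R]$ that is $\lambda\tau_s$-compatible with every table of every list $s$. Stop at the first solution $\widehat F$.
4. Return $\widehat P=P_{\widehat F}$, and let $\widehat\pi_v$ be proportional to one plus the number of lists that begin with $v$.

Theorem 4 is our main result.

**Theorem 4.** *The estimator runs in time polynomial in $n$ and $m$. For every distribution $Q$ on lists of length at most $M$,*

$$\mathbb E\,\mathrm{TV}(Q,Q_{\widehat\theta})=O\!\left(M^{9/2}\log(nm)\sqrt{\frac{n^2}{m}+n\cdot\mathrm{OPT}}\right).$$

Here is the outline. Theorems 1 and 2 show that a common multiple of the $\omega_t$ bounds all forecast errors relative to a nearly optimal chain. By (6) and the first implication of Theorem 3, that chain is feasible in step 3. The remaining implications show that every feasible chain reproduces the forecasts. Inequality (4) then bounds the error on the sample, and a covering argument transfers the bound to new lists.

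**Corollary 1.** *Suppose $Q$ follows the model, and let $0<\epsilon<1$. Then $O(M^9n^2\epsilon^{-2}\log^2(n/\epsilon))$ lists give expected total variation error at most $\epsilon$. With $\mathrm{poly}(n,1/\epsilon)$ lists and time, the expected held-out prefix log likelihood of $\widehat\theta$ is within $\epsilon$ of its supremum over all models.*

## 3 Comparison with Other Estimators

We first compare with estimators that have unlimited computation.

**Theorem 5.** *Let $n\ge4$ and $2\le M\le n$. For every estimator $\widehat Q$, some $Q$ that follows the model has $\mathbb E\,\mathrm{TV}(Q,\widehat Q)=\Omega(\min\{1,n/\sqrt m\})$.*

For lists of polylogarithmic length, our estimator is therefore minimax optimal up to polylogarithmic factors.

The First-Edge estimator [3, 11] uses only the first two words of each list. It is consistent when every word can start a list, but it has no guarantee like Theorem 4.

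For example, take four states, uniform $\pi$ and $M=3$. State 2 moves to 1, and states 3 and 4 move uniformly to another state. State 1 moves to 2 with probability $1-\gamma$. Otherwise it moves to 3 in one model and to 4 in a second model. The laws of the first two words differ by $\gamma/4$ in total variation. The laws of the lists differ by at least $(1-\gamma)/2$, because the words $\{1,2\}$ are always followed by 3 in one model and by 4 in the other. Any method based on first edges thus needs $\Omega(1/\gamma)$ lists, while our bound does not depend on $\gamma$.

## 4 Related Work

The closest work is Jun et al. [11]. Zemla et al. [17] adapted their likelihood approach to estimate the semantic networks of individuals. We know of no published polynomial-time estimator with a guarantee that is uniform over INVITE models.

Exit tables also define the Markov chain choice model [4], for which an EM algorithm is available [15]. Gupta and Hsu [8] recover its parameters from exact choice probabilities on chosen assortments. They use the effect of deleting one absorbing state, together with the equations that (7) imposes when $\tau=0$. Theorems 1 and 3 are quantitative counterparts of these two ideas. Hoskins et al. [10] reconstruct graphs from effective resistances and related quantities. In our setting the hidden walk chooses the absorbing sets, and a given set may occur only once in the data.

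Several techniques are borrowed. The telescoping product in Theorem 1 is the one from the contraction algorithm for minimum cuts [12]. Choosing a forecast that controls a potential for every outcome is defensive forecasting [16, 7]. Log-determinant potentials for online problems over bounded functions appear in [5]. Converting a regret bound into ellipsoidal error bars follows [2]. Rescaling a chain to a circulation is standard in algorithms for directed Laplacians [6].

## 5 Discussion

Three questions remain. The first concerns list length. We have not optimized the factor $M^9$ and do not know whether it can be removed in polynomial time. The bound is too large to prescribe sample sizes for real studies, and we have not tested the algorithm on data. The second is whether sparsity or block structure in $P$ can reduce the factor $n^2$ without new conditioning assumptions. The third concerns misspecification. We do not maximize the empirical likelihood, and our bound multiplies $\mathrm{OPT}$ by a polynomial factor. It would be useful to know how small this factor can be for an efficient estimator.

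# Supplementary Material

## A The Proof of Theorem 1

We may assume $|U|\ge2$, since otherwise $\nu=0$. Let $S\subseteq U$ have size $k\ge2$, and put $\mu=\nu H^S$. This vector is supported on $S$. For $x\in S$, equation (1) gives

$$\nu H^{S\setminus\{x\}}=\mu H^{S\setminus\{x\}}=\mu-\mu_xe_x+\mu_xe_xH^{S\setminus\{x\}}.$$

The norm of this vector is at least $\|\mu\|-2|\mu_x|$. For uniform $x\in S$, its expected norm is therefore at least $(1-2/k)\|\mu\|$.

Start from $\nu H^U=\nu$ and delete uniformly random states until $b\ge2$ remain. The remaining set is a uniform $b$-subset of $U$, so

$$\mathbb E\big[\|\nu H^B\|\ \big|\ |B|=b\big]\ge\|\nu\|\prod_{k=b+1}^{|U|}\frac{k-2}{k}=\|\nu\|\frac{b(b-1)}{|U|(|U|-1)}.$$

The final bound is trivial for $b\le1$. Averaging over $b$ finishes the proof, because $\mathbb E[|B|(|B|-1)]=\rho^2|U|(|U|-1)$. $\square$

## B The Proof of Theorem 2

We show by induction that, at the start of each round, $Z_l\succ0$ and the diagonal entries of $Z_l^{-1}$ are at most $1/16$. All entries of $Z_l^{-1}$ are then at most $1/16$ in absolute value.

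**Step 1: updates.** Fix a round and an active matrix $Z$. Put $u=p_t-e_{i_t}$ and $r=p_t-e_{j_t}$, and define

$$\alpha=uZ^{-1}u^\top,\qquad\eta=rZ^{-1}r^\top,\qquad\kappa=uZ^{-1}r^\top .$$

Since $\|u\|,\|r\|\le2$, we have $\alpha,\eta,|\kappa|\le1/4$. Also $\kappa^2\le\alpha\eta$. The updated matrix satisfies $Z'\succeq Z-r^\top r\succ0$, because $\eta<1$.

Write $Z'=Z+u^\top u-u^\top r-r^\top u$. The matrix determinant lemma gives

$$\frac{\det Z'}{\det Z}=\det\begin{pmatrix}1+\alpha-\kappa&\kappa-\eta\\-\alpha&1-\kappa\end{pmatrix}=(1-\kappa)^2+\alpha(1-\eta)\ge1-2\kappa+4\kappa^2\ge e^{-2\kappa}.$$

Here we used $1-\eta\ge3\eta$, and $e^x\le1+x+x^2$ for $|x|\le1$.

Since $j_t\in U_t$, first-order optimality of $p^*$ gives

$$\sum_{l\sim t}(p^*-e_{i_t})Z_l^{-1}(p^*-e_{j_t})^\top\le0.$$

Replacing $p^*$ by $p_t$ changes each term by at most $1/(4T)$. Hence $\sum_{l\sim t}\kappa_l\le K/(4T)$. Over all rounds, the updates decrease $\sum_l\log\det Z_l$ by at most $K/2$.

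**Step 2: repairs.** Suppose $z=(Z^{-1})_{vv}>1/16$. A repair at $v$ multiplies $\det Z$ by $1+16z>2$. It changes $z$ to $z/(1+16z)<1/16$, and it increases no diagonal entry of $Z^{-1}$. Thus at most $n$ repairs per matrix restore the induction hypothesis.

**Step 3: counting repairs.** At the end, $\operatorname{tr}Z_l\le16n+T(2+16n)\le34nT$, so $\det Z_l\le(34T)^n$. If there are $J$ repairs in total, Steps 1 and 2 give

$$Kn\log16-K/2+J\log2\le Kn\log(34T).$$

Therefore $J\le Kn\log_2(34T)$, and $\sum_l\beta_l=16(Kn+J)\le16Kn\log_2(68T)$.

Finally, expand $f^\top Z_lf\ge0$. The initial matrix and the repairs contribute at most $\beta_l$, and the updates contribute the difference of the two sums in (3). This proves (3). $\square$

## C The Proof of Theorem 3

Write $L=L_F$, $H=H_{P_F}^U$ and $E=G-H$. The rows of $E$ indexed by $U$ vanish. Conditioning on the first step of the walk gives $(LH)_v=0$ for $v\in A$. Hence $(LG)_v=(LE)_v$ for $v\in A$.

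**(1 ⇒ 2).** Take $Y_{vw}=F_{vw}E_w$, which has norm at most $\tau F_{vw}$. Since $F$ is a circulation,

$$(LE)_v=\sum_wF_{wv}E_v-\sum_wF_{vw}E_w=\sum_wY_{wv}-\sum_wY_{vw}.$$

**(2 ⇒ 3).** Sum the equations (7) over $v\in S$. The terms with both endpoints in $S$ cancel. The rest have total norm at most $\tau F(S^c,S)+\tau F(S,S^c)=2\tau F(S,S^c)$.

**(3 ⇒ 4).** Fix $i\in A$. The principal submatrix $L_{AA}$ has a nonnegative inverse, namely the fundamental matrix of $P_F$ on $A$ times a positive diagonal matrix. Let $g$ be row $i$ of this inverse, extended by zero to $U$. Then

$$E_i=\sum_{v\in A}g_v(LG)_v,\qquad (gL)_v=\mathbb 1\{v=i\}\ \text{ for }v\in A.$$

Order $A$ by decreasing $g$, with values $\gamma_1\ge\dots\ge\gamma_{|A|}$, and put $\gamma_{|A|+1}=0$. Let $S_k$ consist of the first $k$ states. Summing the second identity over $S_k$ gives

$$1\ge\sum_{v\in S_k}g_vF(\{v\},S_k^c)-\sum_{v\notin S_k}g_vF(\{v\},S_k)\ge(\gamma_k-\gamma_{k+1})F(S_k,S_k^c).$$

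The last step uses $F(S_k^c,S_k)=F(S_k,S_k^c)$. Summation by parts in the first identity now gives

$$\|E_i\|\le\sum_{k=1}^{|A|}(\gamma_k-\gamma_{k+1})\Big\|\sum_{v\in S_k}(LG)_v\Big\|\le2|A|\tau.\qquad\square$$

## D Results Required for Theorem 4

Lemma 1 justifies the range $[1,R]$, however small the true transition probabilities are.

**Lemma 1.** *For every positive $P$ there is a circulation $F$, with off-diagonal entries in $[1,R]$, such that $d(H_P^U,H_{P_F}^U)\le1/m$ for all $U$.*

*Proof.* Put $N=2n^2m$ and $\tau=n/N$. Round the entries of each $H_P^U$ down to multiples of $1/N$. This gives a table $G^U$ with $d(G^U,H_P^U)\le\tau$.

Consider the circulations with off-diagonal entries at least 1 that satisfy statement 3 of Theorem 3 for every $G^U$ with $U\ne\emptyset$. Write each norm as a maximum over sign vectors and multiply by $N$. This describes the set as a polyhedron in $k=n(n-1)$ variables. Its coefficients are integers of magnitude at most $2N+2n\le4N$, and its right-hand sides are 0 or 1.

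By Theorem 3, the polyhedron contains a multiple of the stationary flow of $P$. It contains no line, so it has a vertex $F$. Cramer's rule bounds the coordinates of $F$ by $k!(4N)^k\le R$. The implication 3 ⇒ 4 gives

$$d(H_P^U,H_{P_F}^U)\le\tau+2(n-1)\tau\le1/m.\qquad\square$$

**Lemma 2.** *Fix a positive $P$. With probability at least $1-1/m$ over the sets $B_l$, the following holds for every $U$ with $|U^c|<M$ and every zero-sum $\nu$ supported on $U$:*

$$\frac1K\sum_{l:\,B_l\subseteq U}\|\nu H^{B_l}\|\ge\frac{\|\nu\|}{6M^2}.$$

*Proof.* Fix $U$ and $\nu$ with $\|\nu\|=1$. We have $\mathbb P(B_l\subseteq U)\ge(1-1/M)^{M-1}>1/3$. By Theorem 1, the left side is an average of $K$ independent variables in $[0,1]$ with mean at least $1/(3M^2)$. By Hoeffding's inequality, it falls below $1/(4M^2)$ with probability at most $\exp(-K/(72M^4))$.

The left side is 1-Lipschitz in $\nu$. For each of the at most $2^n$ sets $U$, the zero-sum unit vectors on $U$ have a $1/(12M^2)$-net of size at most $(36M^2)^n$. A union bound finishes the proof when $C_0$ is large enough. $\square$

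Let $q_t$ be the law of the next word under $Q$ in round $t$.

**Lemma 3.** *Fix a positive $P$, and define*

$$h_t=e_{i_t}H_P^{U_t},\qquad D=\sum_t\|h_t-q_t\|^2,\qquad \Lambda=\log(2^nKm),\qquad\lambda^\circ=6M^2\sqrt{5+\frac{D+\Lambda}{n}}.$$

*With probability at least $1-2/m$, every round satisfies $\|p_t-h_t\|\le\lambda^\circ\omega_t$.*

*Proof.* Condition on the sets $B_l$. Fix $l$ and $\sigma\in\{\pm1\}^n$, and let $f=H^{B_l}\sigma\in[-1,1]^n$. In the next two paragraphs, sums run over the rounds in which $l$ is active.

Put $z_t=u_tf$ and $\xi_t=q_tf-f(j_t)$. By (1), $f(i_t)=h_tf$ in these rounds. Inequality (3) therefore becomes

$$\sum z_t^2+2\sum z_t(h_t-q_t)f+2\sum z_t\xi_t\le\beta_l. \tag{8}$$

The middle term is at least $-\frac14\sum z_t^2-4D$.

Reveal the data word by word, and reveal that a list continues before revealing its next word. Then $z_t$ is known before $j_t$. Conditionally, $\xi_t$ has mean zero and lies in an interval of length 2. By Hoeffding's lemma, the partial products of $\exp(-z_t\xi_t/2-z_t^2/8)$ form a supermartingale. Markov's inequality shows that, except with probability $e^{-\Lambda}$,

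$$2\sum z_t\xi_t\ge-\tfrac12\sum z_t^2-4\Lambda.$$

With probability at least $1-1/m$, this holds for all $(l,\sigma)$. Then (8) gives $\sum z_t^2\le4\beta_l+16(D+\Lambda)$. Since $\beta_l\ge16n$,

$$f^\top V_lf\le n+\sum z_t^2\le\beta_l\Big(5+\frac{D+\Lambda}{n}\Big).$$

By the Cauchy–Schwarz inequality,

$$\|u_tH^{B_l}\|^2=\max_\sigma(u_tH^{B_l}\sigma)^2\le\Big(5+\frac{D+\Lambda}{n}\Big)\beta_l\,u_tV_l^{-1}u_t^\top.$$

The event of Lemma 2 covers all $\nu$, so it applies to $\nu=p_t-h_t$. Using (2) and then Cauchy–Schwarz over $l$, we obtain

$$\|p_t-h_t\|\le\frac{6M^2}{K}\sum_{l\sim t}\|u_tH^{B_l}\|\le\lambda^\circ\omega_t.\qquad\square$$

For a positive $P$, define the loss

$$\ell(P;\mathbf a)=\sum_{k<|\mathbf a|}\big\|e_{a_k}H_P^{U_k}-q(a_{1:k})\big\|\in[0,2M].$$

Let $\ell_Q(P)$ be its mean under $Q$, and let $\ell_m(P)$ be its mean over the sample. Let $\mathcal P$ consist of the row normalizations of all matrices $F$ with zero diagonal and other entries in $[1,R]$. These need not be circulations.

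**Lemma 4.** *$\mathbb E\sup_{P\in\mathcal P}\big(\ell_Q(P)-\ell_m(P)\big)=O\big(Mn\sqrt{\log(nm)/m}\big)$.*

*Proof.* We use the forest formula for hitting probabilities (see [14]). Weight each spanning forest directed toward the root set $U$ by the product of $F$ over its edges. Then $(H_{P_F}^U)_{vj}$ is the fraction of the total weight carried by forests in which $v$ has root $j$.

Round the off-diagonal entries of $F$ down to powers of $e^{1/(nm)}$. A forest has fewer than $n$ edges, so each entry of each exit table changes by a factor between $e^{-1/m}$ and $e^{1/m}$. Each row changes by at most $2/m$ in norm, and $\ell$ changes by at most $2M/m$.

The logarithm of the number of rounded matrices is at most $n^2\log(1+nm\log R)=O(n^2\log(nm))$. Hoeffding's inequality and a union bound over these matrices give the claim. $\square$

## E The Proof of Theorem 4 and Corollary 1

**Step 1: running time.** Rational convex quadratic programs, and in particular linear programs, can be solved exactly in polynomial time [13]. The entries of $Z_l$ and $V_l$ are polynomially bounded multiples of $(nT)^{-2}$. The tables (5) are stochastic, with entries that are multiples of $(nT)^{-M}$. The numbers $R$ and $\tau_s$ need only polynomially many bits.

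Any two stochastic tables are at distance at most 2, and $\tau_s\ge1/m$. By Theorem 3, the circulation with all off-diagonal entries 1 is feasible once $\lambda\ge2m$. The search therefore ends after $O(\log(2m))$ linear programs of polynomial size.

**Step 2: a reference chain.** Choose $\theta$ with $\mathrm{KL}(Q\|Q_\theta)\le\mathrm{OPT}+1/m$. Let $F^\circ$ be the circulation that Lemma 1 gives for its transition matrix. It depends on neither the sample nor the sets $B_l$, so we may apply Lemma 3 to $P_{F^\circ}$.

By the chain rule for relative entropy and Pinsker's inequality, the squared $\ell_1$ errors of the next-word laws of $\theta$ have expected sum at most $2\,\mathrm{KL}(Q\|Q_\theta)$ per list. Passing to $P_{F^\circ}$ changes each law by at most $1/m$. Hence

$$\mathbb ED\le4m\cdot\mathrm{OPT}+4+2M/m. \tag{9}$$

**Step 3: error on the sample.** Work on the event of Lemma 3. By (6), every table of list $s$ is within $\lambda^\circ\tau_s$ of the corresponding exit table of $P_{F^\circ}$. By Theorem 3, $F^\circ$ is feasible whenever $\lambda\ge\lambda^\circ$. The search thus stops at some $\lambda\le2\lambda^\circ$.

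Now apply Theorem 3 to $\widehat F$. If $t$ is the $k$-th round of list $s$, then row $a_k$ of the $k$-th table is $p_t$, so

$$\big\|e_{a_k}H_{\widehat P}^{U_k}-p_t\big\|\le2k\lambda\tau_s.$$

Compare $p_t$ with $h_t$, compare $h_t$ with $q_t$, and sum over all rounds. This gives

$$m\,\ell_m(\widehat P)\le(M^2\lambda+\lambda^\circ)\sum_s\tau_s+\sqrt{TD}\le3M^2\lambda^\circ\sum_s\tau_s+\sqrt{TD}.$$

By (4) and Cauchy–Schwarz, $\sum_s\tau_s=O\big(n\sqrt{mM\log(nm)}\big)$ on any data. By (9) and Jensen's inequality,

$$\mathbb E\lambda^\circ=O\Big(M^2\sqrt{\log(nm)+m\cdot\mathrm{OPT}/n}\Big).$$

Failure of the event of Lemma 3 contributes at most $4M/m$ to $\mathbb E\,\ell_m(\widehat P)$. Bounding $\mathbb E\sqrt{TD}$ by (9) as well, we conclude that

$$\mathbb E\,\ell_m(\widehat P)=O\Big(M^{9/2}\log(nm)\sqrt{n^2/m+n\cdot\mathrm{OPT}}\Big).$$

**Step 4: error on a new list.** Since $\widehat P\in\mathcal P$, Lemma 4 gives the same bound for $\mathbb E\,\ell_Q(\widehat P)$.

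Couple a list from $Q$ with a list from $Q_{\widehat\theta}$. While they agree, use the same stopping decision and an optimal coupling of the next words. Summing over the position of the first disagreement gives

$$\mathrm{TV}(Q,Q_{\widehat\theta})\le\tfrac12\|\widehat\pi-\pi_Q\|+\tfrac12\ell_Q(\widehat P),$$

where $\pi_Q$ is the law of the first word. Finally, $\mathbb E\|\widehat\pi-\pi_Q\|\le\sqrt{n/m}+2n/m$. This proves Theorem 4.

**Step 5: the corollary.** The first claim is the case $\mathrm{OPT}=0$.

For the second, note that $\widehat\pi_v\ge1/(m+n)$. Also, the probability of each next word is at least that of the direct transition to it, which is at least $1/(nR)$. Writing $Q'=Q_{\widehat\theta}$, we therefore have $Q\le\Gamma Q'$ with $\Gamma=(m+n)(nR)^M$. On lists where $Q>Q'$,

$$Q\log\frac Q{Q'}=(Q-Q')\log\frac Q{Q'}+Q'\log\frac Q{Q'}\le(Q-Q')(\log\Gamma+1).$$

The other lists contribute nonpositive terms to the relative entropy. Hence

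$$\mathrm{KL}(Q\|Q')=O\big(Mn^2\log(nm)\big)\,\mathrm{TV}(Q,Q').$$

By Theorem 4, the expectation of the right side is at most $\epsilon$ for some $m=\mathrm{poly}(n,1/\epsilon)$. When $\mathrm{OPT}=0$, the left side is exactly the shortfall in held-out prefix log likelihood. $\square$

## F The Proof of Theorem 5

Split the states into sets $I$ and $J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Let the walk start in $I$, move to $J$, and then follow a fixed directed cycle on $J$. Stop the list at length $\min\{M,|J|+1\}$.

By choosing $\pi$ and the rows indexed by $I$, we can give the first two words any distribution on $I\times J$. These two words determine the list, so an estimate of $Q$ gives an estimate of that distribution with no larger total variation error.

The minimax total variation risk for a distribution on $k\ge2$ points, given $m$ samples, is $\Omega(\min\{1,\sqrt{k/m}\})$ (see [9]). Here $k=|I||J|\ge n^2/5$, which proves the theorem. $\square$
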